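# Line Collapse: The Geometry That Gradient Flow Selects in Deep Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth creates low-rank alternatives to neural collapse (NC), but landscape results do not say which one training selects. We determine the outcome from random initialization for the deep unconstrained features model with a shared feature offset. This is a deep linear network whose inputs have any positive common correlation. For every number of classes $K\ge3$, depth $L\ge2$ and width $d\ge K$, given enough samples, unregularized cross-entropy gradient flow fits the data with logits of limiting rank two. As the sample size grows, the class means approach equally spaced points on a single line, in uniformly random order. This geometry is not a softmax code, and its margin can be much smaller than that of NC. It also has a statistical cost: on a high-dimensional Gaussian mixture that softmax regression classifies perfectly, the trained deep network has test accuracy $O(1/K)$.

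## 1 Introduction

Late in training, the class means of many classifiers approach a regular simplex. This is neural collapse (Papyan et al., 2020), and its standard theoretical setting is the unconstrained features model (UFM; Mixon et al., 2020). When layers are added to that model, solutions of lower rank do better under weight decay (Súkeník et al., 2024; Garrod & Keating, 2024).

Garrod, Keating and Thrampoulidis (2026), henceforth GKT, showed that no regularization is needed for this effect. Under cross-entropy (CE), deep neural collapse (DNC) is only one of several local optima of the margin. Under symmetry assumptions they identified the regular polygon as the optimum at infinite depth, and they proposed that softmax codes (Jiang et al., 2023) replace the simplex more generally.

With several local optima, the outcome depends on the trajectory. GKT follow gradient flow (GF) from Hadamard initializations, where the singular vectors never move. For random initialization they compute the initial velocity and leave the rest open. *Which geometry does GF reach from a random start? Is it selected for its margin? Does it generalize as well as the simplex?*

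### 1.1 Contributions

We answer these questions after adding one ingredient to the deep UFM: a trainable offset shared by all features. A first-layer bias produces such an offset, as do inputs that are not centered.

**Geometry: the classes collapse onto a line.** We follow the flow from random initialization to infinite time, at finite width, without assuming that it fits the data. The limiting geometry is explicit and is the same at every depth $L\ge2$ (Theorems 3.1 and 3.2).

**Margin: maximization does not explain the outcome.** The line can have smaller normalized margin than DNC. At fixed depth it can miss the optimum by a factor of at least $K^{2-o(1)}$ (Corollary 3.3).

**Generalization: depth can destroy it.** GKT hypothesize that low-rank solutions generalize worse than DNC. We prove this for the solution that training actually finds (Theorem 4.1).

### 1.2 Related Work

For two classes, deep linear networks converge to the ordinary max-margin classifier (Ji & Telgarsky, 2019). For general homogeneous networks that fit the data, limit directions are KKT points of a margin problem (Lyu & Li, 2020), and these need not be optimal (Vardi et al., 2022). Garrod et al. (2025) prove convergence to NC in the shallow UFM from Hadamard initialization.

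The idea that small networks learn one mode at a time comes from Saxe et al. (2014), Li et al. (2021) and Jacot et al. (2021). Kumar & Haupt (2025) follow homogeneous networks from the origin to their first saddle. Our escape analysis builds on this picture. The new steps are to show that the first mode meets no saddle, to identify its limit, and to show that no later mode displaces it.

Our main initialization is the one used by Chatterji & Long (2022). They prove that, under square loss, deep linear networks overfit benignly when shallow ones do. Wang et al. (2021) establish benign overfitting for shallow multiclass classifiers. Theorem 4.1 shows that the transfer from shallow to deep fails under multiclass CE.

## 2 Background

**Deep UFM with an offset.** There are $K$ classes with $n$ samples each. The inputs $x_{ic}$ form the columns of $X$, in class order. We run GF on all layers of
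$$Z=W_L\cdots W_1W_0X,\qquad \mathcal L(Z)=-\sum_{c,i}\log\operatorname{softmax}(z_{ic})_c ,$$
where $W_L\in\mathbb R^{K\times d}$ and $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$. The inputs have Gram matrix
$$X^TX=G:=I+\omega\,11^T+\kappa\, I_K\otimes 1_n1_n^T,\qquad \omega>0,\quad\kappa\ge0. \tag{1}$$
The model of GKT is the case $\omega=\kappa=0$. For $\kappa=0$, Eq. (1) describes features $h_{ic}+\sqrt\omega\,h_0$, with every $h_{ic}$ and the shared offset $h_0$ trained freely. The parameter $\kappa$ is a class signal, used in Section 4.

We write $S=I_K-\frac1K11^T$ and $\hat M=M/\|M\|$, where $\|\cdot\|$ is the Euclidean or Frobenius norm. The margin $m(Z)$ is the least difference between a correct logit and another logit in the same column. DNC has balanced layers and $Z\propto S\otimes1_n^T$.

**Line collapse.** An ordering $\pi$ of the classes defines positions $p_c=\pi(c)-\frac{K+1}2$ and the matrix
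$$Z_{\rm line}=pp^T-\tfrac12S(p\circ p)1^T,$$
where $\circ$ is the entrywise product. Up to a constant in each column, its $(a,c)$ entry is $-\frac12(p_a-p_c)^2$. Reversing the ordering leaves it unchanged.

**Definition 2.1.** A trajectory *collapses to the line $p$ within $\delta$* if:

1. its loss tends to zero;
2. every limit point of $\hat Z(t)$ has rank exactly two and is within $\delta$ of the normalization of $Z_{\rm line}\otimes1_n^T$;
3. in every hidden layer the features are constant on classes, and every limit point of the normalized Gram matrix of the centered class means is within $\delta$ of $\hat p\hat p^T$.

Two is the smallest rank compatible with a positive margin when $K\ge3$ (GKT, Lemma D.2).

## 3 Implicit Bias from Random Initialization

### 3.1 Gradient Flow Selects the Line

**Theorem 3.1.** *Fix $K\ge3$, $L\ge2$, $d\ge K$ and $\omega>0$. Initialize $W_0=0$, let $W_1,\dots,W_{L-1}$ be any orthogonal matrices, and give $W_L$ i.i.d. centered Gaussian entries. Order the classes by the entries of the top left singular vector of $SW_L(0)$, and let $p$ be the resulting positions.*

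*Almost surely, for every $\delta>0$ there are $n_0$ and $\kappa_0>0$ such that GF collapses to the line $p$ within $\delta$ whenever $n\ge n_0$ and $0\le\kappa\le\kappa_0$. The ordering is uniformly distributed, up to reversal.*

The proof is in App. A.3. The initialization does not use the labels, and its scale is fixed. With identity hidden layers, the network is a linear residual network whose branches start at zero. Thus neither identity shortcuts nor a large fixed width prevent the collapse. The line is not the rank-two softmax code, which is a regular polygon.

The same geometry arises from the fully Gaussian initialization of GKT when the offset is strong.

**Theorem 3.2.** *Fix $K\ge3$, $L\ge2$, $d\ge K$ and $\delta>0$. Let $n=1$ and $Z=W_L\cdots W_1(H_1+\sqrt\omega\,h_01^T)$. Initialize $h_0=0$, and give all other parameters i.i.d. $\mathcal N(0,\epsilon^2/d)$ entries. Then*
$$\lim_{\epsilon\to0}\ \liminf_{\omega\to\infty}\ \mathbb P\big(\text{GF collapses to some line within }\delta\big)=1 .$$

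The proof is in App. A.4.

### 3.2 The Mechanism: One Mode Is Enough

**One mode escapes first.** Many samples act like a small initialization, of scale $(\kappa+1/n)^{1/(2L+2)}$. With at least three factors, the linearized dynamics blow up in finite time along one mode, while the others stay bounded.

**That mode separates every class.** The offset supplies a bias that equilibrates quickly, which makes the softmax matrix doubly stochastic. The gaps between neighboring classes then obey a cooperative system, so classes never cross. An energy estimate shows that no two of them stay merged.

**The line is a trap.** Adding a mode of relative size $x$ gains $O(x)$ in margin but costs order $x^{2/(L+1)}$ in norm. For $L\ge2$ the cost dominates. The smoothed normalized margin cannot decrease, so the flow cannot cross this barrier.

### 3.3 The Line Is Not Selected for Its Margin

The normalized margin is $m(Z)/\|\theta\|^{L+1}$, where $\theta$ collects all weights.

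**Corollary 3.3.** *In Theorem 3.1, let $t\to\infty$, and then let $n\to\infty$ and $\kappa\to0$. The normalized margin of GF divided by that of DNC tends to*
$$\frac{6(K-1)^{(L+1)/2}}{K(K^2-1)} .$$
*If $K=2^k$, the optimal normalized margin exceeds that of GF by a limiting factor of at least $(K^2-1)/(3k^{(L+1)/2})$.*

The proof is in App. A.3. The first ratio is below one for $L=2$, $K\ge3$, and for $L=3$, $K\ge4$. In these cases GF ends at low rank even though DNC has the larger margin.

## 4 The Cost in Generalization

Let $\mu_0,\dots,\mu_K\in\mathbb R^D$ be orthonormal. Draw samples of class $c$ independently as
$$x=\sqrt\omega\,\mu_0+\sqrt\kappa\,\mu_c+\xi,\qquad \xi\sim\mathcal N(0,I_D/D).$$
Initialize $W_1,\dots,W_L$ as in Theorem 3.1, and give $W_0$ i.i.d. $\mathcal N(0,1/D)$ entries. Let $\mathrm{Acc}(D,t)$ be the probability of correctly classifying a fresh sample with a uniform label at time $t$, conditional on the initial values of $W_1,\dots,W_L$.

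**Theorem 4.1.** *Fix $K\ge3$, $L\ge2$, $d\ge K$ and $\omega>0$.*

*(i) Softmax regression $z=Wx$, trained by GF from zero, satisfies $\lim_{D\to\infty}\liminf_{t\to\infty}\mathrm{Acc}(D,t)=1$ for every $n\ge1$ and $\kappa>0$.*

*(ii) Almost surely there are $n_0$ and $\kappa_0>0$ such that the following holds for all $n\ge n_0$ and $0<\kappa\le\kappa_0$. The training loss of the deep network tends to zero with probability tending to one as $D\to\infty$, but*
$$\limsup_{D\to\infty}\ \limsup_{t\to\infty}\ \mathrm{Acc}(D,t)\le\frac{3+n\kappa}{K}.$$

The proof is in App. A.5. The threshold $n_0$ does not depend on $\kappa$. For a weak signal, the accuracy is therefore at most $4/K$ over the whole range $n_0\le n\le1/\kappa$, although one sample per class suffices without depth.

The reason is that fresh samples lack the noise that the network memorized. Their centered features shrink by the factor $n\kappa/(1+n\kappa)$. Shrinking a vertex of the simplex does not change its label, whereas shrinking a point on the line moves it into the interval of another class.

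## 5 Conclusion

Once features share an offset, depth can lead GF from a random start to the smallest rank that fits the data. The selected geometry is an arithmetic progression. It is chosen by the order in which modes emerge, and it can be poor in both margin and test accuracy.

**Limitations.** The case $\omega=0$ remains open, because a single mode without a bias cannot separate three classes. Our thresholds are not explicit, and the spacing becomes exactly equal only in the stated limits. Fully Gaussian initialization is covered only for $n=1$ and a strong offset. Theorem 4.1 concerns the trained classifier itself, without recalibration on held-out data. We treat linear layers and balanced classes, and we report no experiments.

## Appendix A: Proofs

Put $N=L+1\ge3$ and $\|M\|_{2/N}=(\sum_i\sigma_i(M)^{2/N})^{N/2}$. We use two published facts about linear networks.

- A product $M$ of $N$ matrices with total squared norm $\rho^2$ satisfies $\|M\|_{2/N}\le(\rho^2/N)^{N/2}$ (Shang et al., 2020).
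- If GF reaches $\mathcal L<\log2$, every limit point of $\hat\theta(t)$ is a positive multiple of a KKT point of $\min\frac12\|\theta\|^2$ subject to all margins being at least one (Lyu & Li, 2020, Theorem 4.4 and App. G).

For positions $p$, define
$$Y_*=\hat p\hat p^T,\qquad b_*=-\frac{S(p\circ p)}{2\|p\|^2},\qquad\gamma_*=\frac1{2\|p\|^2}=\frac6{K(K^2-1)} .$$
The smoothed margin is $\mathcal M=-\log(e^{\mathcal L}-1)$. Supporting lemmas are in App. A.6.

### A.1 The Reduced Model

The reduced model has parameters $\theta=(W_L,\dots,W_1,H,g)$, with $H\in\mathbb R^{d\times K}$ and $g\in\mathbb R^d$, restricted to $W_L=SW_L$ and $H=HS$. Given a constant $\beta>0$, set
$$A=W_L\cdots W_1,\qquad Y=AH,\qquad b=\beta Ag,\qquad Z=Y+b1^T .$$

Any network on $K$ inputs with Gram matrix $\sigma^2I+\omega11^T$ reduces to this form. Choose orthonormal coordinates on the span of the inputs in which input $c$ is $(\sigma Se_c,\sqrt{\omega+\sigma^2/K})$, and write the first layer there as $W_0=[H,g]$. Multiplying all layers by $\sigma^{1/N}$ only rescales time, and gives $\beta=\sqrt{\omega/\sigma^2+1/K}$.

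The component $(I-S)W_L$ is constant and affects neither the loss nor any gradient, so we discard it. Its contribution to the logits is $O(\|\theta\|^L)$, which vanishes from $\hat Z$ once the margin grows like $\|\theta\|^N\to\infty$.

Let $P$ be the columnwise softmax of $Z$, let $R=I-P=-\nabla\mathcal L(Z)$, and let $r=R1\in1^\perp$. The flow is
$$\dot W_l=(W_L\cdots W_{l+1})^T(RH^T+\beta rg^T)(W_{l-1}\cdots W_1)^T,\quad \dot H=A^TRS,\quad \dot g=\beta A^Tr. \tag{2}$$
It conserves $W_l^TW_l-W_{l-1}W_{l-1}^T$ for $1\le l\le L$. The layers are *balanced* if these matrices vanish.

Write $\rho=\|\theta\|$, $F=K\log K-\mathcal L$, $Q=W_LW_L^T$ and $\Gamma=H^TH$. Then
$$\dot F=\|\dot\theta\|^2,\qquad \rho\dot\rho=N\langle R,Z\rangle,\qquad \tfrac{d}{dt}\|g\|^2=2\langle r,b\rangle, \tag{3}$$
$$\dot Q=RY^T+YR^T+rb^T+br^T,\qquad \dot\Gamma=Y^TRS+SR^TY. \tag{4}$$
We also have
$$F\le\operatorname{tr}Y,\qquad c\min(\|b\|,\|b\|^2)\le C\|Y\|-F. \tag{5}$$
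The first bound is convexity of $\mathcal L$ at $Z=0$, where $R=S$. The second holds because $\mathcal L$ is Lipschitz and $\mathcal L(b1^T)-K\log K=K\log(\frac1K\sum_ae^{b_a})$ for $b\perp1$.

The function $b\mapsto\mathcal L(Y+b1^T)$ is coercive on $1^\perp$ and has positive definite Hessian there. It therefore has a unique minimizer $b_{\rm opt}(Y)$, smooth in $Y$ and characterized by $r=0$. At this minimizer $P$ is doubly stochastic; this is the classical Sinkhorn scaling. Denote the minimum value by $\Phi(Y)$.

### A.2 A Deterministic Criterion

Let $f=\operatorname{tr}(AH)$, a function of $\vartheta=(W_L,\dots,W_1,H)$. We call $\vartheta'=\nabla f(\vartheta)$ the *linearized flow*. It conserves $Q-\Gamma$.

**Proposition A.1.** *Consider a sequence of reduced flows with $\epsilon\to0$, initial values $(W_L,\dots,W_1,H)=\epsilon\vartheta_0$, and $\beta\|g(0)\|=O(\epsilon)$. Assume:*

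*(E) At the end of its interval of existence $[0,T)$, the linearized flow from $\vartheta_0$ satisfies $f\to\infty$ and $N^{N/2}f/\|\vartheta\|^N\to1$. The top eigenvector of $Q$ converges to a vector $u$ with distinct entries.*

*(B) $\beta\,\sigma_{K-1}(A(t))\ge\Lambda$ for $0\le t\le\epsilon^{-N}$, where $\Lambda\to\infty$ and $\beta\epsilon^L=o(\Lambda^{3/2})$.*

*Let $p$ be ordered like $u$. Then for every $\delta>0$, all but finitely many of the flows collapse to the line $p$ within $\delta$.*

*Proof.* Condition (B) at $t=0$ gives $\beta\ge\Lambda$ for small $\epsilon$. Since $F\ge F(0)=\epsilon^N(f(\vartheta_0)+o(1))$, condition (B) and Eq. (5) give
$$\|r\|\le\|\dot\theta\|/\Lambda,\qquad \min(\|b\|,\|b\|^2)\le C(\rho^N+\epsilon^N). \tag{6}$$

**Step 1: the linearized phase.** Fix $s_1<T$ and put $t_1=\epsilon^{2-N}s_1$. Constants in this step may depend on $s_1$. Consider times $t\le t_1$ before $\rho/\epsilon$ exceeds $1+\max_{s\le s_1}\|\vartheta(s)\|$.

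By (6), $\|Z\|=O(\epsilon^{N/2})$. By (3) and (5), $\int\|\dot\theta\|^2=O(\epsilon^N)$, so Cauchy–Schwarz gives $\int\|\dot\theta\|=O(\epsilon)$. Hence
$$\int\|r\|=O(\epsilon/\Lambda),\qquad \|g\|=O(\epsilon/\sqrt\Lambda).$$
The terms $\beta rg^T$ in (2) therefore contribute $O(\epsilon\cdot\beta\epsilon^L\Lambda^{-3/2})=o(\epsilon)$ after integration. Replacing $R$ by $S$ in the remaining terms also costs $o(\epsilon)$.

By Grönwall's inequality, $\theta(\epsilon^{2-N}s)/\epsilon\to(\vartheta(s),0)$ uniformly. In particular, the bound on $\rho$ holds up to $t_1$. Lower semicontinuity of the energy gives
$$\liminf F(t_1)/\epsilon^N\ge f(\vartheta_0)+\int_0^{s_1}\|\vartheta'\|^2=f(\vartheta(s_1)).$$

Put $\phi=F^{1/N}$ and $\mathcal E=N^{N/2}F/\rho^N$. By (E), taking $s_1$ near $T$ makes $1-\mathcal E(t_1)$ and $\epsilon/\phi(t_1)$ as small as we wish, for all small $\epsilon$. Also $\|Q-\Gamma\|+\|g\|^2\le C\epsilon^2$ at $t_1$, with $C$ independent of $s_1$, because the linearized flow conserves $Q-\Gamma$.

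**Step 2: escape along one mode.** Fix a small $\chi>0$. Constants in this step do not depend on $s_1$, $\chi$ or $\epsilon$. Work on the maximal interval $[t_1,t_2]$ on which $\mathcal E\ge0.9$, $\phi\le\chi$ and $t\le\epsilon^{-N}$. There $\rho\asymp\phi$ and $\|b\|+\|R-S\|\le C\rho^{3/2}$.

Eqs. (3), (5) and (6) give
$$\rho\|\dot\theta\|\ge N\big(F-C\rho^{N+3/2}-C\rho^{3/2}\|\dot\theta\|\big),\qquad\text{so}\qquad\|\dot\theta\|\ge(1-C\rho^{1/2})\frac{NF}\rho .$$
Thus $\frac d{dt}\log F\ge(1-C\rho^{1/2})N\dot\rho/\rho$, so $\log\mathcal E+2NC\rho^{1/2}$ is nondecreasing. For small $\chi$ and $\mathcal E(t_1)\ge0.95$, it follows that $\mathcal E$ stays above $0.9$. Moreover,
$$\phi^{N-1}\le C\|\dot\theta\|\le C'\dot\phi,\qquad \|r\|\|b\|\le C\phi^{3/2}\dot\phi/\Lambda. \tag{7}$$
Hence $t_2=O(\epsilon^{2-N})$ and $\phi(t_2)=\chi$.

*The direction moves little.* The nuclear norm of a product of at least two matrices is at most the product of their Frobenius norms. Applying this to $W_{L-1}\cdots W_1H$, and using AM–GM, gives
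$$\mathcal E\le\|W_L\|_{\rm op}/\|W_L\|. \tag{8}$$
So the top eigenvalue $\lambda_1$ of $Q$ is at least $0.81\operatorname{tr}Q$. Since $\phi^N\le\|W_L\|\rho^L$, its spectral gap is at least $c\phi^2$. Let $q$ be the corresponding unit eigenvector.

By (4) and (7), both $\dot Q$ and $\dot\Gamma$ equal $Y+Y^T+O(\phi^{3/2}\dot\phi)$. Therefore
$$\|Q-\Gamma\|+\|g\|^2\le Ce,\qquad e:=\epsilon^2+\phi^{5/2}. \tag{9}$$
Applying the conservation laws one layer at a time yields
$$QY=A(HH^T+gg^T)H+O(\epsilon^2\rho^N)=YQ+O(e\phi^N).$$
Thus $\|Q\dot Q-\dot QQ\|\le Ce\phi\dot\phi$. The formula for the derivative of a simple eigenvector bounds $\|\dot q\|$ by this commutator divided by the squared gap. So $\|\dot q\|\le Ce\phi^{-3}\dot\phi$, and
$$\|q(t_2)-q(t_1)\|\le C\big(\epsilon^2/\phi(t_1)^2+\chi^{1/2}\big). \tag{10}$$

*The other modes vanish in the limit.* Let $\Pi=I-qq^T$ and $\tau=\operatorname{tr}Q-\lambda_1+\epsilon^2$. The conservation laws give, in turn,
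$$\|\Pi W_LW_{L-1}\|\le C\tau,\qquad\|\Pi W_LW_{L-1}W_{L-1}^T\|\le C\tau^{3/2},\qquad\|\Pi W_LW_{L-1}W_{L-2}\|\le C\tau^{3/2}.$$
Hence $\|\Pi Y\|\le C\tau^{3/2}\phi^{N-3}$. Since $\dot\tau=\operatorname{tr}(\Pi\dot Q)$, Eqs. (4) and (7) give
$$\dot\tau\le C_1\big(\tau^{3/2}\phi^{-2}+\phi/\Lambda\big)\dot\phi .$$
While $C_1\tau^{1/2}\le\phi$, this implies $\frac d{dt}(\tau/\phi)\le C_1\dot\phi/\Lambda$, and so
$$\tau/\phi\le\tau(t_1)/\phi(t_1)+C_1\phi/\Lambda .$$
By (8) and Step 1, $\tau(t_1)/\phi(t_1)^2$ can be made arbitrarily small. The condition $C_1\tau^{1/2}\le\phi$ then persists up to $t_2$. As $\tau(t_1)/\phi(t_1)=O(\epsilon)$, we conclude that $\tau(t_2)\to0$.

**Step 3: the limiting flow.** Shift time so that $t_2=0$. The integrals $\int\|\dot\theta\|^2$ are bounded, so every subsequence has a further subsequence converging locally uniformly on $[0,\infty)$.

By (6), $b$ is locally bounded and $r\to0$ locally in $L^2$. By (3) and (7), $g\to0$. Passing to a further subsequence, $r\to0$ almost everywhere. At each such time, $b$ converges to $b_{\rm opt}(Y)$, with $Y$ evaluated on the limit path.

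The limit path is balanced and has $g=0$, so $YY^T=Q^N$ and $Y^TY=\Gamma^N$. Integrating (4) and passing to the limit gives
$$\dot Q=RY^T+YR^T,\qquad\dot\Gamma=Y^TR+R^TY,$$
where $R$ is now the residual of $Y+b_{\rm opt}(Y)1^T$.

At time zero $Q$ has rank one. Write $Y=\alpha^{N-2}wh^T$, $Q=ww^T$ and $\Gamma=hh^T$, with $\|w\|=\|h\|=\alpha$. From $\operatorname{tr}Y\ge\chi^N$ we get $\alpha\ge\chi$ and $\langle w,h\rangle>0$. Eq. (9) then gives $\|\hat w-\hat h\|\le C\chi^{1/2}$. In view of (10), we can fix $\chi$ and $s_1$ so that, after a common change of sign, both $w$ and $h$ are strictly ordered like $u$.

Rank is preserved along this path, as it is for balanced gradient flows (Bah et al., 2019). Indeed, $\dot Q=BQ+QB^T$ with $B=RY^+Q^{N-1}$, where $Y^+$ is the pseudoinverse. The matrix $B$ is locally bounded, since $\|Y^+Q^{N-1}\|_{\rm op}=\|Q\|_{\rm op}^{N/2-1}$. Uniqueness for linear equations gives $Q=ww^T$ with $\dot w=Bw$. The same argument applies to $\Gamma$, and we obtain
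$$\dot w=\alpha^{N-2}Rh,\qquad\dot h=\alpha^{N-2}R^Tw,\qquad Y=\alpha^{N-2}wh^T,\qquad\|w\|=\|h\|=\alpha. \tag{11}$$
Along this path $\rho^2=N\alpha^2$.

**Step 4: trapping.** Take a small $\delta'>0$, and let $\eta$ be given by Lemma A.4. By Lemma A.3, the limit path satisfies
$$\|\hat Y-Y_*\|<\delta',\qquad N^{N/2}\mathcal M/\rho^N>\gamma_*-\eta \tag{12}$$
on an open set of times. Choose one of these times at which $b$ converges. Since the subsequence was arbitrary, all but finitely many of the original flows satisfy (12) at some time.

By Lemma A.2, the second inequality then persists and the loss tends to zero. It implies $m(Z)>(\gamma_*-\eta)\|Y\|_{2/N}$. By Lemma A.4, the first inequality persists too, and $b/\|Y\|$ stays within $C\delta'$ of $b_*$. Thus $\hat Z$ stays within $C\delta'$ of $\hat Z_{\rm line}$.

**Step 5: exact rank.** Scale a limit point of $\hat\theta$ to a KKT point. It has margin one, and $\rho\le C$ by (12). Stationarity reads $\theta=\nabla_\theta\langle\Omega,Z\rangle$, where $\Omega$ has zero column sums and nonpositive off-diagonal entries supported on tight constraints. Euler's identity gives $\rho^2=N\operatorname{tr}\Omega$, so $\|\Omega\|\le C$.

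Let $U=W_L\cdots W_0=[Y,b/\beta]$ and $E=[\Omega S,\beta\Omega1]$. Only the last column of $E$ can be large, so $\sigma_2(E)\le C$. Stationarity implies balancedness and
$$EU^T=W_LW_L^T=(UU^T)^{1/N}.$$
Hence $Ev=\sigma^{2/N-1}a$ whenever $Uv=\sigma a$ is a singular triple with $\sigma>0$.

If $\sigma_3(U)>0$, it follows that $\sigma_2(E)\ge\sigma_2(U)^{2/N-1}$. But $\sigma_2(U)\le C(\delta'+1/\beta)$, which gives a contradiction for small $\delta'$ and large $\beta$. So $\operatorname{rank}Z\le2$. Equality holds because $\hat Z$ is close to $\hat Z_{\rm line}$, which has rank two.

Finally, by balancedness the product of the first $l$ factors has Gram matrix $(U^TU)^{l/N}$. Its leading $K\times K$ block is the Gram matrix of the centered class means. Since $\hat U$ is close to $[Y_*,0]$, that block is close to $Y_*$ after normalization. Taking $\delta'$ small completes the proof. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.3

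By (1), every $x_{ic}-\bar x_c$ is orthogonal to all the class means $\bar x_{c'}$. Since $W_0(0)=0$, the rows of $W_0$ stay in the span of the class means, and the features stay constant on classes. Up to a factor $n$ in time, the flow is GF on the $K$ class means. Their Gram matrix is
$$\bar G=\epsilon^{2N}I+\omega11^T,\qquad \epsilon:=(\kappa+1/n)^{1/(2N)}.$$
App. A.1 gives a reduced flow with initialization $\epsilon\vartheta_0$, with $g(0)=0$, and with $\beta\epsilon^L\ge\sqrt\omega/\epsilon$. It suffices to verify (E) and (B) along every sequence with $\epsilon\to0$.

After orthogonal changes of basis, we may assume that the hidden layers start at $I$. Write $V=SW_L(0)=\sum_{i<K}\sigma_iu_iv_i^T$. Almost surely $\sigma_1>\dots>\sigma_{K-1}>0$. The vector $u_1$ is uniform on the unit sphere of $1^\perp$, up to sign. Its entries are therefore distinct and uniformly ordered.

*Condition (E).* As in Saxe et al. (2014), the linearized flow decouples:
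$$H=\sum_iz_iv_iu_i^T,\qquad W_l=I+\sum_i\Big(\sqrt{1+z_i^2}-1\Big)v_iv_i^T,\qquad W_L=\sum_i\sqrt{\sigma_i^2+z_i^2}\,u_iv_i^T .$$
Here $z_i(0)=0$ and $z_i'=(\sigma_i^2+z_i^2)^{1/2}(1+z_i^2)^{(L-1)/2}$. Mode $i$ blows up at time
$$\int_0^\infty(\sigma_i^2+z^2)^{-1/2}(1+z^2)^{-(L-1)/2}\,dz .$$
This is finite for $L\ge2$ and strictly decreasing in $\sigma_i$. So $z_1\to\infty$ while the other modes stay bounded, which gives (E) with $u=u_1$.

*Condition (B).* Conservation gives $W_1^TW_1=\epsilon^2I+W_0W_0^T$, and $W_l^TW_l=W_{l-1}W_{l-1}^T$ for $1<l<L$. All singular values of these square layers are thus at least $\epsilon$. Also
$$W_L^TW_L=W_{L-1}W_{L-1}^T-\epsilon^2I+\epsilon^2V^TV\succeq\epsilon^2V^TV .$$
So (B) holds with $\Lambda=\sigma_{K-1}\beta\epsilon^L$. This proves Theorem 3.1.

For the corollary, (12) and Lemma A.4 place $N^{N/2}m(Z)/\rho^N$ in $[\gamma_*-\eta,\gamma_*]$ at late times, and $\eta$ can be arbitrarily small. A balanced network with $g=0$ has $N^{N/2}m(Z)/\rho^N=m(Y)/\|Y\|_{2/N}$. For DNC, $Y=S$ and this equals $(K-1)^{-N/2}$.

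For $K=2^k$, take $Y$ to be half the Gram matrix of the vertices of $\{\pm1\}^k$, as in GKT's Proposition C.1. It has margin one and $k$ singular values equal to $K/2$, so its value is $2/(Kk^{N/2})$. Comparing these values with $\gamma_*$ proves both claims. ∎

### A.4 Proof of Theorem 3.2

The reduction has $\sigma=1$, $H=H_1S$ and $\beta g(0)=H_1(0)1/K=O(\epsilon)$. The point $\vartheta_0$ is an isotropic Gaussian vector.

*Condition (E) holds almost surely.* The function $f$ is multilinear, hence harmonic, so the linearized flow preserves volume. Consider the points whose forward orbits stay in a given ball. By Poincaré recurrence, almost all of them are recurrent. Recurrent points of a gradient flow are critical, and the critical set is null. So almost every orbit is unbounded. Since $(\|\vartheta\|^2)'=2Nf$, the value of $f$ becomes positive on such an orbit.

Up to a change of time, $\hat\vartheta$ follows gradient ascent of $f$ on the sphere, for infinite time. By Łojasiewicz's theorem it converges to a critical point with $f>0$. Almost surely this point has no direction of positive curvature. This follows by applying to the time-one map the fact that, for a diffeomorphism, the points converging to fixed points with an expanding eigenvalue form a null set (Lee et al., 2019).

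At the limit, $\nabla f=Nf\hat\vartheta$. The layers are therefore balanced and $Y=NfQ$. Together with $YY^T=Q^N$, this shows that all nonzero eigenvalues of $Q$ are equal.

If there were two nonzero modes, we could multiply them by $\sqrt{1+x}$ and $\sqrt{1-x}$ in every layer. This preserves the norm and gives $f$ positive curvature, because $N>2$. So the limit has rank one and $f=N^{-N/2}$. Invariance under rotations of $1^\perp$ makes $u$ uniform up to sign, so its entries are distinct.

*Condition (B).* Fix $\epsilon$, and consider GF on $\Phi(AH)$. The algebraic set $\{\operatorname{rank}A<K-1\}$ has codimension at least $d-K+2\ge2$. To see this, consider the first factor $W_l$, counting from the left, at which the rank drops. The map $W_l\mapsto W_L\cdots W_l$ is then onto the $(K-1)\times d$ matrices. Almost every orbit of a smooth flow avoids a set of this codimension. So almost surely $\sigma_{K-1}(A)\ge2c$ on $[0,\epsilon^{-N}]$, for some $c>0$.

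Now run (2) from the same point on this interval, until $\sigma_{K-1}(A)$ first equals $c$. Uniformly in $\beta$, both $\theta$ and $b$ are bounded and $\int\beta\|r\|\le C$. Hence $\|g\|^2\le C/\beta$. Local strong convexity gives $\|b-b_{\rm opt}(Y)\|\le C\|r\|$.

The two systems therefore differ by terms whose integral is $O(\beta^{-1/2})$. By Grönwall's inequality, $\sigma_{K-1}(A)>c$ on the whole interval once $\beta$ is large. Thus the inequality in (B), with $\Lambda=\beta^{3/4}$, has probability tending to one as $\omega\to\infty$.

If the theorem failed, we could choose $\epsilon_k\to0$ and $\omega_k\to\infty$ for which this inequality fails with probability at most $2^{-k}$, while the probability of collapse stays bounded away from one. The Borel–Cantelli lemma and Proposition A.1 rule this out. ∎

### A.5 Proof of Theorem 4.1

Fix $n$ and $\kappa$, and let $x$ be a fresh sample of class $c$. As $D\to\infty$, in probability,
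$$G_D:=X^TX\to G,\qquad W_0(0)X\to0,\qquad X^Tx\to(\omega1+\kappa e_c)\otimes1_n .$$
For training logits $Z$ with centered columns, write their class averages as $\bar Z=Y+b1^T$ with $Y=\bar ZS$. Put $\lambda=n\kappa$. Then
$$ZG_D^{-1}X^Tx=\bar Z\bar G^{-1}(\omega1+\kappa e_c)+o(1)\|Z\|
=\frac{\lambda}{1+\lambda}Ye_c+\frac{K\omega+\kappa}{K\omega+\kappa+1/n}\,b+o(1)\|Z\|, \tag{13}$$
where $o(1)$ tends to zero in probability, uniformly in $Z$.

**Part (i).** On separable data, softmax regression drives its convex loss to zero. It converges in direction to the unique max-margin classifier (Soudry et al., 2018; Lyu & Li, 2020). The test logits of that classifier are $ZG_D^{-1}X^Tx$, where $Z$ minimizes $\operatorname{tr}(ZG_D^{-1}Z^T)$ subject to $m(Z)\ge1$.

This minimizer is unique and continuous in $G_D$. At $G$ it has centered columns and inherits the permutation symmetries, so it equals $S\otimes1_n^T$. By (13), the test logits tend to $\frac\lambda{1+\lambda}Se_c$, which gives the correct label.

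**Part (ii).** Write $X=OG_D^{1/2}$ with $O^TO=I$. The matrix $W_0(I-OO^T)$ is constant. The remaining parameters follow GF with inputs $G_D^{1/2}$, and on bounded time intervals they converge in probability to the flow of Theorem 3.1. Center $W_L$, and let $\rho$ be $\epsilon$ times the norm of these parameters, to match the reduced model.

We now use $\mathcal M$ for all $nK$ samples. For the flow of Theorem 3.1, Lemma A.2 shows that this changes $\mathcal M$ by a bounded amount at late times. Since $\rho\to\infty$, Eq. (12) still holds at some finite time. By continuity, it holds at that time for the finite-$D$ flow with probability tending to one. On this event, Lemma A.2 shows that the loss tends to zero and that the second inequality of (12) persists.

We have $m(\bar Z)\ge m(Z)\ge\mathcal M$. The matrix of centered input class means has operator norm $(1+o(1))\epsilon^N$, so $\|Y\|_{2/N}\le(1+o(1))(\rho^2/N)^{N/2}$. Hence $m(\bar Z)\ge(\gamma_*-2\eta)\|Y\|_{2/N}$ at all later times. Lemma A.4 keeps $(Y,b)/\|Y\|$ within $C\delta'$ of $(Y_*,b_*)$.

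The same margin bound gives $\|Z\|=O(\rho^N)=O(\|Y\|)$. The constant part of $W_0$ contributes $O(\rho^L)$ to the test logits, which is $o(\|Y\|)$ as $t\to\infty$. By (13), up to a positive factor and an additive constant, test logit $a$ is eventually
$$-\tfrac12\Big(p_a-\tfrac\lambda{1+\lambda}p_c\Big)^2+O(\delta'+1/n)+o(1).$$

We may assume $\lambda\le K$, since otherwise the accuracy bound is trivial. If $|p_c|\ge1+\lambda/2$, the neighbor of $c$ toward the center beats $c$ in the main term by
$$\frac{|p_c|}{1+\lambda}-\frac12\ge\frac1{2(1+K)}.$$
This exceeds the error when $\delta'$ is small and $n_0$ is large, so such classes are misclassified with probability tending to one. Fewer than $3+\lambda$ classes have $|p_c|<1+\lambda/2$. The reverse Fatou lemma gives the bound. ∎

### A.6 Supporting Lemmas

The first lemma is the monotonicity principle of Lyu & Li (2020). We include its short proof because Lemma A.3 uses the same calculation.

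**Lemma A.2.** *For logits with $J$ columns and residual $R=-\nabla\mathcal L(Z)$,*
$$\mathcal M\le m(Z),\qquad\langle R,Z\rangle\ge(1-e^{-\mathcal L})\mathcal M .$$
*If $m(Z)\ge0$, then also $\mathcal M\ge m(Z)-J\log K$. Once $\mathcal M>0$ along GF, the ratio $\mathcal M/\rho^N$ is nondecreasing and $\mathcal L\to0$.*

*Proof.* Expanding the product $e^{\mathcal L}$ gives $e^{-\mathcal M}=\sum_ye^{-m_y}$. Here $y$ ranges over the incorrect labelings of the dataset, and $m_y$ is the total logit of the true labeling minus that of $y$. This gives the comparisons with $m(Z)$. Moreover, $\nabla\mathcal M=R/(1-e^{-\mathcal L})$, and $\langle\nabla\mathcal M,Z\rangle$ is a weighted average of the $m_y$. It is therefore at least $\mathcal M$.

Along GF with $\mathcal M>0$,
$$\tfrac d{dt}\log\mathcal M\ge\|\dot\theta\|^2/\langle R,Z\rangle\ge N\dot\rho/\rho .$$
If the loss stayed bounded away from zero, so would $\rho\dot\rho=N\langle R,Z\rangle$. Then $\rho\to\infty$ and $\mathcal M\to\infty$, a contradiction. ∎

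**Lemma A.3.** *Let $w,h\in1^\perp$ solve (11) on $[0,\infty)$, with $Z=Y+b_{\rm opt}(Y)1^T$. Suppose both are initially strictly ordered like $p$. Then $\hat Y\to Y_*$ and $\mathcal M/\alpha^N\to\gamma_*$ along some sequence of times.*

*Proof.* Label the classes in increasing order. Put
$$\nu=\alpha^{N-2},\qquad x_i=w_{i+1}-w_i,\qquad y_i=h_{i+1}-h_i,\qquad v_i=\nu x_iy_i .$$
Differentiation gives
$$\alpha\dot\alpha=\langle R,Y\rangle=\langle R,Z\rangle,\qquad-\dot\Phi=N\dot\alpha^2+\|\dot w_\perp\|^2+\|\dot h_\perp\|^2, \tag{14}$$
where $\perp$ removes the component along $w$ or $h$, respectively. The loss decreases, so the diagonal entries $P_{cc}$ are bounded below.

*Order is preserved.* Consider the distributions $P^\xi(a)\propto\exp(\nu w_a\xi+b_a)$. The entry $(P^Tw)_c$ is the mean of $w$ under $P^{h_c}$, and the derivative of this mean in $\xi$ is $\nu\operatorname{Var}_{P^\xi}(w)$. Because $P$ is doubly stochastic, its rows have the same form with $w$ and $h$ exchanged. Thus
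$$\dot y_i=\nu(x_i-k_iy_i),\qquad\dot x_i=\nu(y_i-k_i'x_i),$$
where $k_i$ is the average of $\nu\operatorname{Var}_{P^\xi}(w)$ over $\xi$ between $h_i$ and $h_{i+1}$, and $k_i'$ is its counterpart for rows. This linear system is cooperative, so all gaps remain positive. The rearrangement inequality gives $w^TPh\le w^Th$, and hence $\dot\alpha\ge0$.

*A variance bound.* For $\xi\in[h_i,h_{i+1}]$ and $a\le i$,
$$P^\xi(a)\le P^\xi(a)/P^\xi(i)\le P_{ai}/P_{ii}.$$
Similarly, $P^\xi(a)\le P_{a,i+1}/P_{i+1,i+1}$ for $a>i$. Therefore
$$\operatorname{Var}_{P^\xi}(w)\le C\sum_{a,c}P_{ac}(w_a-w_c)^2+2x_i^2 .$$
The sum equals $2w^TRw$. Also
$$P_{i+1,i}\ge P_{i+1,i}P_{i,i+1}=e^{-v_i}P_{ii}P_{i+1,i+1},$$
so $x_i^2\le Ce^{v_i}w^TRw$. Arguing in the same way for rows, we get
$$k_i+k_i'\le Ce^{v_i}\nu\,(w^TRw+h^TRh)=Ce^{v_i}\tfrac d{dt}\langle w,h\rangle .$$
In particular $\langle w,h\rangle$ is nondecreasing. Since $\dot\nu\ge0$ and $x_i/y_i+y_i/x_i\ge2$,
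$$\tfrac d{dt}\log v_i\ge\nu\big(2-Ce^{v_i}\tfrac d{dt}\langle w,h\rangle\big). \tag{15}$$

*The loss tends to zero.* Fix $V>0$, and use (15) to integrate the derivative of $\log\min(v_i,V)$. Since $\int_0^t\nu\,d\langle w,h\rangle\le2\alpha(t)^N$ and $\alpha\ge\alpha(0)$,
$$\int_0^t\nu\,\mathbf 1_{\{v_i<V\}}\le C_V\,\alpha(t)^N .$$
Suppose that at every time some $v_i$ is below $V$. Then $I(t)=\int_0^t\nu$ satisfies $I\le C\alpha^N$. So $\dot I\ge cI^{1-2/N}$, which gives $\alpha^2\ge cI^{2/N}\ge c't$. But (14) gives $\int_0^\infty\dot\alpha^2<\infty$, and hence $\alpha=o(\sqrt t)$. This is a contradiction.

So at some time all $v_i\ge V$. At that time, the bias with $b_{i+1}-b_i=-\nu x_i(h_i+h_{i+1})/2$ has margin at least $V/2$. Thus $\Phi\le K^2e^{-V/2}$. As $V$ is arbitrary and $\Phi$ decreases, $\Phi\to0$.

*The spacing becomes equal.* We now have $\mathcal M\to\infty$. Since $\mathcal M\le v_1/2\le\alpha^N$, also $\alpha\to\infty$. At late times put $\zeta^2=(\|\dot w_\perp\|^2+\|\dot h_\perp\|^2)/\dot\alpha^2$. Lemma A.2 and (14) give
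$$\tfrac d{dt}\log(\mathcal M/\alpha^N)\ge\zeta^2\,\tfrac d{dt}\log\alpha .$$
Hence $\mathcal M/\alpha^N$ increases to some finite $\gamma>0$, and $\zeta\to0$ along a sequence of times tending to infinity.

Positive margins bound $b/\alpha^N$. Along a subsequence, therefore, $\hat w$, $\hat h$, $Z/\alpha^N$ and $R/\operatorname{tr}R$ converge to limits $\bar w$, $\bar h$, $\bar Z$ and $\bar R$, with $m(\bar Z)=\gamma$. Softmax weights concentrate on the smallest margins. So for $a\ne c$, the entry $\bar R_{ac}\le0$ vanishes unless $\bar Z_{cc}-\bar Z_{ac}=\gamma$. Thus $\langle\bar R,\bar Z\rangle=\gamma$, and $\zeta\to0$ gives
$$\bar R\bar h=\gamma\bar w,\qquad\bar R^T\bar w=\gamma\bar h .$$

For $a\ge c+2$, the common ordering implies
$$\bar Z_{c+1,c}-\bar Z_{ac}\ge\bar Z_{c+1,c+1}-\bar Z_{a,c+1}\ge\gamma .$$
So $\bar Z_{cc}-\bar Z_{ac}\ge2\gamma$, and likewise for $a\le c-2$. Therefore $\bar R$ is tridiagonal. Its row and column sums vanish, so it is the symmetric Laplacian of a weighted path. It is positive semidefinite and satisfies $\bar R(\bar w-\bar h)=-\gamma(\bar w-\bar h)$, which forces $\bar w=\bar h$.

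Summing the equation $\bar R\bar w=\gamma\bar w$ over indices $a>i$ gives
$$|\bar R_{i,i+1}|(\bar w_{i+1}-\bar w_i)=\gamma\sum_{a>i}\bar w_a>0 .$$
Both constraints between classes $i$ and $i+1$ are therefore tight. Adding them gives $(\bar w_{i+1}-\bar w_i)^2=2\gamma$ for every $i$. Hence $\bar w=\hat p$ and $\gamma=\gamma_*$. ∎

**Lemma A.4.** *For every small $\delta'>0$ there is $0<\eta<\min(\delta',\gamma_*/4)$ with the following property. Let $Z=Y+b1^T$ be a continuous path with $Y=SYS\ne0$ and $b\perp1$. Suppose that $m(Z)\ge(\gamma_*-2\eta)\|Y\|_{2/N}$ throughout, and that $\|\hat Y-Y_*\|<\delta'$ initially. Then at all times*
$$\|\hat Y-Y_*\|<\delta',\qquad\big\|b/\|Y\|-b_*\big\|\le C\delta',\qquad m(Z)\le\gamma_*\|Y\|_{2/N},$$
*where $C$ depends only on $K$.*

*Proof.* The function $J(Y)=\sup_bm(Y+b1^T)/\|Y\|_{2/N}$ is continuous and invariant under positive scaling. We show that $Y_*$ is a strict local maximum among unit matrices with $Y=SYS$, with value $\gamma_*$.

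First let $Y=wh^T$ with unit vectors $w,h\perp1$, and suppose some bias gives margin $\gamma>0$. Adding opposite constraints gives $(w_a-w_c)(h_a-h_c)\ge2\gamma$. Sort the classes by $w$. Cauchy–Schwarz over consecutive gaps improves this to
$$(w_a-w_c)(h_a-h_c)\ge2\gamma(a-c)^2 .$$
Summing over pairs gives $\gamma\le\gamma_*\langle w,h\rangle\le\gamma_*$. Equality requires $w=h$ with equal gaps, which leaves finitely many matrices. The pair $(Y_*,b_*)$ attains it.

For general $Y$, put $x=\sigma_2(Y)/\sigma_1(Y)$. Every entry of $Y$ is within $\sigma_2(Y)$ of the corresponding entry of its best rank-one approximation. Hence
$$J(Y)\le\frac{\gamma_*+2x}{1+x^{2/N}},$$
which is less than $\gamma_*$ for small $x>0$, because $N>2$. This proves strict local maximality.

By compactness, we can choose $\eta$ so that $J<\gamma_*-2\eta$ wherever $\|\hat Y-Y_*\|=\delta'$. The path cannot cross this set, which gives the first and third claims. For the second, the two constraints between neighboring classes bound $(b_{i+1}-b_i)/\|Y\|$ from above and below. Both bounds are within $C\delta'$ of the corresponding difference for $b_*$. ∎
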